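\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname*{\mathbb E}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\hr}{\operatorname{hr}}
\newcommand{\hrd}{\operatorname{hr}^{\mathrm{diag}}}
\newcommand{\tr}{\operatorname{tr}}
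\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\Dev}{\operatorname{Dev}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fr}{\mathrm F}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Robust Gaussian Mean Estimation under Arbitrary Structure:\\ Efficient Algorithms and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a Gaussian mean that lies in a known structured set, when an $\eps$-fraction of the samples are outliers in Huber's model. For $k$-sparse means, efficient algorithms need about $k^2/\eps^2$ samples, although $k/\eps^2$ suffice statistically. We identify the quantity that replaces $k^2$ for a general structure. It is the \emph{hereditary rank} $D$: the largest effective rank of a prior on the structure that survives conditioning on any event of non-negligible probability.

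For every symmetric convex body, and for every family of allowed supports, we give an estimator with the optimal error $O(\eps)$ that uses $\tilde O(D^{1+\eta}/\eps^2)$ samples. It runs in polynomial time for every constant $\eta>0$, given a polynomial-size list of subspaces that depends only on the structure. We match this with low-degree lower bounds for every support family and every sign-symmetric body. For every symmetric convex body we match it with a Statistical Query lower bound, up to a factor $\sqrt{\log n}$ in the error. The proof shows that every structure of small hereditary rank reduces to group sparsity. It then gives a recursive semidefinite certificate for groups of unequal dimensions.
\end{abstract}

\section{Introduction}

A robust estimator must remain accurate when part of its input does not follow the statistical model. The classical way to describe such data is due to Huber \cite{Hub64}.

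\begin{definition}[Huber Contamination]
For $\eps\in(0,1/2)$, an $\eps$-corrupted sample from $\cN(\mu,I)$ is a draw from $(1-\eps)\cN(\mu,I)+\eps B$, where $B$ is an unknown distribution on $\R^d$. Different samples are independent.
\end{definition}

The best possible error for estimating $\mu$ is $\Theta(\eps)$. It can be reached in polynomial time \cite{DKKLMS18}, with $\tilde O(d/\eps^2)$ samples \cite{DKPP23}. To use fewer than $d$ samples, one has to know something about $\mu$.

\begin{definition}[Robust Structured Mean Estimation]
Let $K\subseteq\R^d$ be known. Given $\eps$-corrupted samples from $\cN(\mu,I)$ with $\mu\in K$, output $\widehat\mu$ with $\|\widehat\mu-\mu\|_2$ small.
\end{definition}

Without limits on computation, this problem is understood in great generality: the sample complexity is governed by the local metric entropy of $K$ \cite{PN24}. With limits on computation, the main solved case is sparsity. Diakonikolas, Kane, Karmalkar, Pensia and Pittas \cite{DKKPP24} obtain error $O(\eps)$ for $k$-sparse means from $\tilde O(k^2/\eps^2)$ samples. There is strong evidence that $k^2$ cannot be improved \cite{DKS17,BB20}, even though the entropy is only $\tilde O(k)$.

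So entropy does not predict what efficient robust estimators can do. Neither does its square, since the unstructured problem has no gap at all.

\begin{question}\label{q:main}
Which property of a structure determines the number of samples that efficient robust estimators need? Is there one method that attains this number for every structure?
\end{question}

We answer both parts of this question, with hardness measured in the standard restricted models.

\subsection{Our Results}

For a distribution $\nu$ on unit vectors, $1/\|\E_\nu xx^\top\|_\fr^2$ is the effective rank of its second moment matrix. We ask for this rank to stay large under conditioning.

\begin{definition}[Hereditary Rank]
Let $m\ge2$. A finitely supported distribution $\pi$ on $\R^d$ is \emph{$(m,D)$-spread} if
\[
\Big\|\E_{x\sim\nu}[xx^\top]\Big\|_\fr^2\le \frac1D\qquad\text{for every distribution $\nu$ with }\nu\le m\pi .
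\]
The \emph{hereditary rank} $\hr_m(S)$ of a set $S\subseteq\R^d$ is the supremum of all $D$ such that $S$ supports an $(m,D)$-spread distribution, with $\hr_m(\emptyset)=0$. We define $\hrd_m(S)\ge\hr_m(S)$ in the same way, using only the diagonal of $\E_\nu xx^\top$.
\end{definition}

For example, a random flat $k$-sparse unit vector has effective rank $d$. After conditioning on a single coordinate being nonzero, the effective rank is at most $k^2$.

Let $K=-K$ be a convex body. For $\delta>0$ and $\alpha\in(0,1/2]$, put
\[
T_\delta=\{v:\|v\|_2=1,\ \delta v\in K\},\qquad
\hr_m(K,\delta,\alpha)=\hr_m\big(\{x:\operatorname{dist}(x,T_\delta)\le\alpha\}\big).
\]
The slack $\alpha$ accounts for small components of the mean, which outliers can hide. Below, $c>0$ is a small absolute constant.

\begin{theorem}[Algorithm for Every Convex Structure]\label{thm:convex}
Let $K$ be a symmetric convex body, let $D=2+\hr_m(K,\delta,\alpha)$, and let $t\ge0$ be an integer. There is a list of $\poly(md)$ subspaces, depending only on $(K,\delta,\alpha,m)$, with the following property. For every $\eps\le c\min\{1,\alpha\delta\}$, an algorithm that is given the list, a separation oracle for $K$, and
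\[
n=\frac{D^{1+2^{-t}}}{\eps^2}\,\polylog(md/\eps)
\]
$\eps$-corrupted samples from $\cN(\mu,I)$ with $\mu\in K$, outputs $\widehat\mu$ with $\|\widehat\mu-\mu\|_2\le2\delta$ with probability at least $0.9$. It runs in time $(md)^{O(t+1)}\poly(1/\eps)$.
\end{theorem}

With $\alpha=1/2$ the error is $O(\eps)$. For $m=\poly(d)$ and constant $t$, the time is polynomial. With $t=\lceil\log_2\log_2D\rceil$, the sample size is $\tilde O(D/\eps^2)$.

The same quantity gives a lower bound for Statistical Query (SQ) algorithms. The oracle $\mathrm{VSTAT}(n)$, defined in Section~\ref{sec:lower}, models estimates from $n$ samples.

\begin{theorem}[SQ Lower Bound for Every Convex Structure]\label{thm:sq}
Let $K$ be a symmetric convex body, and let $\delta=L\eps$ with $L\ge1$. Suppose that $(6L^2)^4\le D<\hr_m(K,\delta,\alpha)$ and
\[
m\ge D^2e^{18L^2},\qquad 2\le n\le \frac{D}{200L^4\eps^2},\qquad \alpha\le\frac1{6L\sqrt{\ln (2n)}} .
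\]
Then every SQ algorithm that has error less than $\delta/2$ with probability $2/3$, for all $\mu\in K$ and all $B$, makes more than $\sqrt m/20$ queries to $\mathrm{VSTAT}(n)$.
\end{theorem}

Together, the two theorems say that one method competes with all SQ algorithms on each individual body.

\begin{corollary}[Optimality for Each Body]\label{cor:opt}
Fix constants $L\ge1$ and $\eta>0$, and let $\eps\le c$. Suppose that some SQ algorithm has error less than $L\eps/2$ on $K$ using $q$ queries to $\mathrm{VSTAT}(n)$, where $n\ge\eps^{-2}$. Then the algorithm of Theorem~\ref{thm:convex} has error $O(\eps\sqrt{\log n})$ on $K$, using $n^{1+\eta}\polylog(qd/\eps)$ samples and time $\poly(qd/\eps)$.
\end{corollary}

The most direct generalization of sparsity allows an arbitrary family of supports, such as unions of groups, subtrees, or connected sets in a graph \cite{BCDH10}. Here neither convexity nor the slack $\alpha$ is needed. For a family $\cS$ of subsets of $[d]$, let $T_\cS$ be the set of unit vectors whose support is contained in a member of $\cS$.

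\begin{theorem}[Algorithm for Every Sparsity Model]\label{thm:supports}
Let $D=2+\hrd_m(T_\cS)$ and $\eps\le c$. There is a list of $\poly(md)$ coordinate subspaces, depending only on $(\cS,m)$, with the following property. Given the list, and the samples and time stated in Theorem~\ref{thm:convex}, an algorithm outputs $\widehat\mu$ with
\[
\max_{S\in\cS}\|(\widehat\mu-\mu)_S\|_2=O(\eps)
\]
with probability at least $0.9$. If $\mu$ is supported in a member of $\cS$, then the restriction of $\widehat\mu$ to a set $S\in\cS$ maximizing $\|\widehat\mu_S\|_2$ has $\ell_2$-error $O(\eps)$.
\end{theorem}

For these models, and for convex bodies with the same symmetry, we prove a lower bound against low-degree polynomials. It loses only a constant factor in the error.

\begin{theorem}[Low-Degree Lower Bound]\label{thm:ld}
Let $\delta=L\eps$ with $L\ge1$, let $D\ge2$, and let $m\ge D^\ell$. Suppose that either
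\begin{enumerate}
\item[(i)] $K$ is the set of vectors supported in a member of $\cS$, and $D<\hrd_m(T_\cS)$; or
\item[(ii)] $K$ is a convex body invariant under changing the sign of any coordinate, and $D<\hr_m(K,\delta,1/2)$.
\end{enumerate}
Then there is a random pair $(\mu,B)$, with $\mu\in K$ and $\|\mu\|_2\ge\delta/2$, for which the following holds. Let $\mathbb P$ be the resulting law of $n$ $\eps$-corrupted samples, and let $\mathbb Q=\cN(0,I)^{\otimes n}$. If $\eps^2n+\ell\le cD/L^4$, then every polynomial $f$ of degree at most $2\ell$ satisfies
\[
|\E_{\mathbb P}f-\E_{\mathbb Q}f|\le0.1\sqrt{\operatorname{Var}_{\mathbb Q}f}.
\]
\end{theorem}

All the ranks above are at most $16d$, so we may take $m=(16d)^\ell$. Then polynomials of degree $2\ell$ fail below order $D/\eps^2$ samples. For constant $\eta$, our algorithm succeeds in time $d^{O(\ell)}\poly(1/\eps)$ with $D^{1+\eta}\poly(\ell,\log(d/\eps))/\eps^2$ samples.

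The table lists three examples, up to logarithmic factors and the common factor $1/\eps^2$. The last column is computed in Appendix~\ref{app:examples}. For group sparsity, treating the mean as $sb$-sparse would cost $s^2b^2$. For low-rank matrices, the structure gives SQ algorithms no saving over the ambient dimension.

\begin{center}
\begin{tabular}{lcc}
\toprule
Structure & Entropy & Hereditary rank\\
\midrule
$k$-sparse, $d\ge k^2$ & $k$ & $k^2$\\
$s$ active groups of size $b$, out of at least $s^2$ & $sb$ & $s^2b$\\
$p\times q$ matrices of rank at most $r$ & $r(p+q)$ & $pq$\\
\bottomrule
\end{tabular}
\end{center}

Two limitations should be kept in mind. First, the list of subspaces is computed once, before any data is seen, and we do not bound the time this takes for a general structure. Second, the lower bounds concern restricted models of computation, and our algorithm is not claimed to be an SQ algorithm or a polynomial.

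\subsection{Our Techniques}

\paragraph{Every structure reduces to group sparsity.}
If no prior is spread, then every finite set of candidate directions has a sizable part on which one quadratic form is large. We split that form by the size of its eigenvalues and cover the candidates greedily. This gives a short list of subspaces $W_j$, of dimensions $b_j$, such that every candidate $x$ has $\|\Pi_{W_j}x\|_2^2\gtrsim\sqrt{b_j/D}$ for some $j$, up to logarithms. By duality, it is then enough to estimate $\ip{u,\mu}$ for vectors
\[
u=\sum_ju_j,\qquad u_j\in W_j,\qquad \sum_jb_j^{1/4}\|u_j\|_2\lesssim D^{1/4},\qquad\|u\|_2\le1 .
\]

\paragraph{A certificate for groups of unequal dimensions.}
A robust estimator has to certify that clean data has the right variance along all such $u$. The natural relaxation bounds the contribution of each pair $(u_i,u_j)$ separately. This loses a factor $(b_i/b_j)^{1/4}$ and leads to $D^{3/2}$ samples. Treating each dimension on its own does not help: the $u_j$ can be long and cancel, and the error along a vector grows with its length.

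We order the subspaces by decreasing dimension, and pair each $u_j$ with the \emph{sum} of all later terms. That sum is short, because it equals $u$ minus the terms up to $u_j$. After one application of Cauchy--Schwarz, we meet the original certification problem again, for a new Gaussian matrix with only $b_j$ rows. Each such step replaces the accumulated loss by its square root.

\paragraph{Error $O(\eps)$ without coordinates.}
The algorithm of \cite{DKKPP24} isolates a few bad coordinates and runs a dense estimator on them. A general list of subspaces offers no such decomposition. We instead weight a centered sample $y$ by $\exp(-\beta y^\top My/2)$, with $M$ in our relaxation. The weighted inliers are again Gaussian. The weighted outliers have bounded second moment against $M$ itself, since $ze^{-z}$ is bounded. At a stationary point of a suitable potential, this one bound extends to every matrix in the relaxation.

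\subsection{Related Work}

\paragraph{Robust Sparse Estimation}
Efficient robust estimation in high dimensions began with \cite{DKKLMS16,LRV16}. Balakrishnan, Du, Li and Singh \cite{BDLS17} introduced the use of a convex relaxation of $\{uu^\top\}$ for sparse problems, and the base level of our relaxation generalizes theirs. Error $O(\eps)$ for sparse means is due to \cite{DKKPP24}. Recent work improves the running time of sparse certificates \cite{IP26}.

\paragraph{General Constraints}
Prasadan and Neykov \cite{PN24} determine minimax rates under star-shaped constraints, and \cite{PPN26} treats heavy tails. These estimators are not efficient. Neykov \cite{Ney25} gives polynomial-time, nearly minimax estimators for certain type-2 bodies. We know of no earlier matching computational upper and lower bounds for general structures.

\paragraph{SQ and Low-Degree Lower Bounds}
Our hard instance is the two-component mixture that \cite{DKS17} used for sparse means. The spread condition is the average-correlation condition of \cite{FGRVX17} for the kernel $\ip{x,x'}^2$. Turning the failure of such a condition into a greedy cover is familiar from characterizations of SQ complexity \cite{Szo09,Fel17}. Those characterizations refer to the whole class of input distributions, which here includes every $B$. Ours refers only to the geometry of the means. For the low-degree method see \cite{KWB19}, and for its limits as a predictor of hardness see \cite{Mao26}.

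\paragraph{Other Ingredients}
The norm $\min\sum_jb_j^{1/4}\|u_j\|_2$ is a weighted latent group norm \cite{JOV09}. Damping outliers with a spherical Gaussian weight appears in \cite{LRV16}.

\section{Preliminaries}

\textbf{Notation} We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $\ip{A,M}=\tr(A^\top M)$. The $L_p$ norm of a random variable is $\|\cdot\|_{L_p}$. Let $\cD=\{M\succeq0:\tr M\le1\}$. A nonempty compact set $\cM\subseteq\cD$ defines the seminorm
\[
\|x\|_\cM=\max_{M\in\cM}\sqrt{x^\top Mx}\le\|x\|_2 .
\]
As is customary, we suppress issues of numerical precision in solving convex programs.

\begin{fact}[Gaussian Matrices, e.g.\ \cite{Ver12}]\label{fact:gauss}
Let $G$ be an $n\times q$ standard Gaussian matrix. With probability at least $1-2e^{-s^2/2}$, every unit vector $x$ satisfies $\big|\|Gx\|_2-\sqrt n\big|\le\sqrt q+s$. Hence, for $p\ge2$ and $q\le2n$,
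\[
\big\|\,\|G\|_\op\big\|_{L_p}\lesssim\sqrt{np},\qquad \big\|\,\|G^\top G-nI\|_\op\big\|_{L_p}\lesssim p\sqrt{nq}.
\]
\end{fact}

For i.i.d.\ points $y_1,\dots,y_N$, independent uniform signs $s_i$, and a class of functions $\cF$, let
\[
\Rad(\cF)=\E\sup_{f\in\cF}\Big|\frac1N\sum_is_if(y_i)\Big|,\qquad
\Dev(\cF)=\E\sup_{f\in\cF}\Big|\frac1N\sum_if(y_i)-\E f\Big| .
\]

\begin{fact}[Symmetrization and Contraction \cite{LT91}]\label{fact:rad}
We have $\Dev(\cF)\le2\Rad(\cF)$ and $\Rad(\{f-\E f:f\in\cF\})\le2\Dev(\cF)$. If $\phi$ is $\lambda$-Lipschitz, then $\Rad(\phi\circ\cF)\le2\lambda\Rad(\cF)+|\phi(0)|/\sqrt N$.
\end{fact}

Since $4ff'=(f+f')^2-(f-f')^2$, it follows that $\Rad(\cF\cdot\cF')\lesssim\Rad(\cF)+\Rad(\cF')$ for classes with values in $[-1,1]$. The next fact follows by completing the square.

\begin{fact}[Gaussian Reweighting]\label{fact:tilt}
Let $y\sim\cN(h,I)$, $A\succeq0$, $\Sigma=(I+A)^{-1}$, and $w(y)=e^{-y^\top Ay/2}$. Then $\E w=\det(\Sigma)^{1/2}e^{-h^\top(I-\Sigma)h/2}$, and the law of $y$ reweighted by $w$ is $\cN(\Sigma h,\Sigma)$.
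\end{fact}

\section{Robust Mean Estimation for a List of Subspaces}

Fix nonzero subspaces $W_1,\dots,W_J$ of $\R^d$, with dimensions $b_1\ge\dots\ge b_J$ and orthogonal projections $\Pi_j$. They may overlap arbitrarily. For an integer $b\ge b_J$, define
\[
\cU_b=\Big\{u=\sum_{j:\,b_j\le b}u_j\ :\ u_j\in W_j,\quad \sum_j(b_j/b)^{1/4}\|u_j\|_2\le1,\quad\|u\|_2\le1\Big\}.
\]

\begin{theorem}\label{thm:list}
For every $t\ge0$ there is a compact convex set $\cM\subseteq\cD$ that contains $uu^\top$ for all $u\in\cU_b$, and is given by an explicit semidefinite program of size $(2J)^{t+2}\poly(d)$. For every $\mu\in\R^d$ and $\eps\le c$, given $n=b^{1+2^{-t}}\eps^{-2}\polylog(Jbd/\eps)$ $\eps$-corrupted samples, Algorithm~\ref{alg:main} outputs $\bar\mu$ with $\|\bar\mu-\mu\|_\cM=O(\eps)$ with probability at least $0.9$. It runs in time $(2J)^{O(t+1)}\poly(nd)$.

If all $b_j$ are equal, then $t=0$ suffices, with $b$ in place of $b^{1+2^{-t}}$.
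\end{theorem}

Taking the coordinate axes and $b=k^2$ recovers the $\tilde O(k^2/\eps^2)$ bound of \cite{DKKPP24}.

\subsection{Algorithm Description and Pseudocode}

We define sets $\cM_b^t$ by recursion on $t$. In both displays, the indices range over subspaces of dimension at most $b$. First,
\[
\cM^0_b=\cD\cap\conv\Big\{\frac{\sqrt b}{(b_ib_j)^{1/4}}\,a\,a'^\top:\ a\in W_i,\ a'\in W_j,\ \|a\|_2\le1,\ \|a'\|_2\le1\Big\}.
\]
Let $\cY^t_j$ be the set of $d\times d$ matrices $Y$ such that
$\left(\begin{smallmatrix}A&Y\\Y^\top&M\end{smallmatrix}\right)\succeq0$
for some $A\in\cD$ with range in $W_j$ and some $M\in\cM^t_{b_j}$. Then
\[
\cM_b^{t+1}=\cD\cap\conv\Big\{2\sqrt{b/b_j}\,(Y+Y^\top):\ Y\in\cY^t_j\Big\}.
\]
These sets are compact and convex, and they contain $0$. The first hull is a hull of at most $J^2$ nuclear norm balls. The convex hull of a union of sets with bounded semidefinite representations has such a representation, and the sizes add \cite{BN01}. This gives the size bound in Theorem~\ref{thm:list}.

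The algorithm uses $\cM=\cM_b^t$. Given points $y_1,\dots,y_N$ and $\beta>0$, define
\[
w_M(y)=e^{-\beta y^\top My/2},\qquad \Sigma_M=(I+\beta M)^{-1},\qquad Z_M=\det(\Sigma_M)^{1/2},
\]
\[
\Gamma(M)=\frac1N\sum_{i=1}^Nw_M(y_i)\,y_iy_i^\top-Z_M\Sigma_M .
\]
So $\Gamma(M)$ compares the weighted second moment of the data with that of $\cN(0,I)$. Below, $C_0$ is a large absolute constant, and the batch size $N$ is fixed in Section~\ref{sec:overview}.

\begin{algorithm}[h]
\caption{Robust Mean Estimation in the Seminorm $\|\cdot\|_\cM$}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input}: $\eps$, the set $\cM$, and $n=1+\tau N$ samples, where $\tau=\lceil\log_2(10\sqrt d/\eps)\rceil$.
\State Let $\bar\mu$ be the first sample. Set $R\gets10\sqrt d$ and $\rho\gets20\sqrt{dn}$.
\State Replace by $\bar\mu$ every sample at distance more than $\rho$ from $\bar\mu$.
\For{$\tau$ rounds}
\State Take a fresh batch $x_1,\dots,x_N$ and put $y_i=x_i-\bar\mu$.
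\State Set $\beta\gets1/(100(1+R^2))$, $\gamma\gets c\beta\eps/\rho^4$, and $M\gets0$.
\While{some $M'\in\cM$ has $\ip{\Gamma(M),M'-M}>\eps$}
\State $M\gets(1-\gamma)M+\gamma M'$.
\EndWhile
\State $\bar\mu\gets\bar\mu+\frac1N\sum_iw_M(y_i)\,y_i$ and $R\gets R/2+C_0\eps$.
\EndFor
\State \textbf{Return} $\bar\mu$.
\end{algorithmic}
\end{algorithm}

\subsection{Proof Overview of Theorem~\ref{thm:list}}\label{sec:overview}

The proof consists of four claims. The first two concern the relaxation.

\begin{claim}\label{cl:complete}
If $u\in\cU_b$, then $uu^\top\in\cM^t_b$ for every $t\ge0$.
\end{claim}

\begin{claim}\label{cl:sound}
Let $p=2+\ln J$, and let $G$ be an $N\times d$ standard Gaussian matrix with $N\ge b$. For an absolute constant $C$,
\[
\Big\|\max_{M\in\cM^t_b}|\ip{M,G^\top G-NI}|\Big\|_{L_p}\le\Lambda_t(b)\sqrt{Nb},\qquad\text{where }\Lambda_t(b)=Cp\,b^{2^{-t-2}} .
\]
If all $b_j$ are equal, one may take $\Lambda_0(b)=Cp$.
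\end{claim}

Put $\kappa=\lceil\Lambda_t(b)^2b\rceil$. Claim~\ref{cl:sound} gives
\begin{equation}\label{eq:width}
\E\max_{M\in\cM}\big|\ip{M,G^\top G/N-I}\big|\le\sqrt{\kappa/N}\qquad\text{for all }N\ge\kappa .
\end{equation}
The remaining claims use nothing else about the construction of $\cM$. Consider one round. Write $h=\mu-\bar\mu$ and $\sigma^2=1+R^2$, and suppose that $\|h\|_\cM\le R$. The centered inliers are i.i.d.\ from $\cN(h,I)$. Let $\widehat\E$ denote the average over them.

\begin{claim}\label{cl:good}
There is a choice of $N=\kappa\tau^2\eps^{-2}\polylog(\kappa\tau/\eps)$ for which the following holds with probability at least $1-0.03/\tau$. The fraction of outliers in the batch is at most $2\eps$, and for all $M,M'\in\cM$,
\[
\big|(\widehat\E-\E)[w_M(y)\,y^\top M'y]\big|\le\eps\sigma^2,\qquad
\big\|(\widehat\E-\E)[w_M(y)\,y]\big\|_\cM\le\eps\sigma .
\]
\end{claim}

\begin{claim}\label{cl:round}
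The inner loop always stops after $\poly(nd/\eps)$ steps. If no inlier was replaced and the event of Claim~\ref{cl:good} holds, then the new center satisfies $\|\bar\mu-\mu\|_\cM\le R/2+C_0\eps$.
\end{claim}

These claims imply Theorem~\ref{thm:list}. By Markov's inequality, with probability at least $0.98-\eps$ the first sample is within $10\sqrt d$ of $\mu$, and all inliers are within $10\sqrt{dn}$ of $\mu$. In that case no inlier is replaced. By Claims~\ref{cl:good} and~\ref{cl:round}, the invariant $\|\bar\mu-\mu\|_\cM\le R$ then survives all rounds, except with probability $0.03$. At the end $R\le(2C_0+1)\eps$.

\subsection{Proof of Theorem~\ref{thm:list}}

\begin{proof}[Proof of Claim~\ref{cl:complete}]
Let $r_j=(b/b_j)^{1/4}$. For the indices that occur in $\cU_b$, this is at least $1$ and nondecreasing in $j$. Write $u_j=p_jr_ja_j$, where $a_j\in W_j$ is a unit vector, $p_j\ge0$, and $\sum_jp_j\le1$. Clearly $uu^\top\in\cD$. For $t=0$, the claim follows from $uu^\top=\sum_{i,j}p_ip_j\,r_ir_j\,a_ia_j^\top$.

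For the step from $t$ to $t+1$, put $z_j=u_j+2\sum_{i>j}u_i$. Then
\[
uu^\top=\frac12\sum_j\big(u_jz_j^\top+z_ju_j^\top\big).
\]
We also have $z_j=2u-u_j-2\sum_{i<j}u_i$, so
\[
\|z_j\|_2\le2+2\sum_{i\le j}p_ir_i\le4r_j .
\]
The definition of $z_j$ uses only subspaces of dimension at most $b_j$, and
\[
2\sum_{i\ge j}(b_i/b_j)^{1/4}\|u_i\|_2=2r_j\sum_{i\ge j}p_i\le2r_j .
\]
Hence $z_j/(4r_j)\in\cU_{b_j}$. By induction, $Y_j=a_jz_j^\top/(4r_j)$ lies in $\cY_j^t$. Finally,
$uu^\top=\sum_jp_j\cdot2r_j^2(Y_j+Y_j^\top)$, which lies in $\cM_b^{t+1}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:sound}]
Let $H=G^\top G-NI$. Since $p\ge\ln J$, a maximum of at most $J^2$ random variables has $L_p$ norm at most $e^2$ times the largest individual $L_p$ norm. We use induction on $t$, for all $b$ and $N\ge b$ at once.

For $t=0$, apply Fact~\ref{fact:gauss} on the space $W_i+W_j$. It bounds the $L_p$ norm of $\|\Pi_iH\Pi_j\|_\op$ by $O(p\sqrt{N\max\{b_i,b_j\}})$. After multiplying by $\sqrt b/(b_ib_j)^{1/4}$, we get
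\[
O(p\sqrt{Nb})\cdot\Big(\frac{\max\{b_i,b_j\}}{\min\{b_i,b_j\}}\Big)^{1/4}.
\]
The last factor is at most $b^{1/4}$, and it equals $1$ when all dimensions agree.

Now pass from $t$ to $t+1$. Fix $j$ with $b_j\le b$, and let $V$ be a $d\times b_j$ matrix whose columns are an orthonormal basis of $W_j$. Every $Y\in\cY_j^t$ has the form $A^{1/2}XM^{1/2}$, with $\|X\|_\op\le1$ and $A,M$ as in the definition. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
|\ip{H,Y}|\le\|V^\top HM^{1/2}\|_\fr .
\end{equation}
The matrices $G_1=GV$ and $G_2=G(I-\Pi_j)$ are independent, and
\[
V^\top H=(G_1^\top G_1-NI)V^\top+G_1^\top G_2 .
\]
Since $N\ge b_j$, we can write $G_1=UP$, where $U$ has $b_j$ orthonormal columns and $\|P\|_\op=\|G_1\|_\op$. Let $\Xi$ be an independent $b_j\times b_j$ standard Gaussian matrix, and put
\[
G'=U^\top G_2+\Xi V^\top .
\]
Given $G_1$, this is a $b_j\times d$ standard Gaussian matrix. The conditional law of $(G',\Xi)$ does not depend on $G_1$, so the pair is independent of $G_1$. As $G_1^\top G_2=P^\top(G'-\Xi V^\top)$ and $\|M^{1/2}\|_\fr\le1$,
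\begin{equation}\label{eq:rec}
\|V^\top HM^{1/2}\|_\fr\le\|G_1^\top G_1-NI\|_\op+\|G_1\|_\op\big(\|G'M^{1/2}\|_\fr+\|\Xi\|_\op\big).
\end{equation}
Moreover,
\[
\|G'M^{1/2}\|_\fr^2\le b_j+|\ip{M,G'^\top G'-b_jI}| .
\]
The induction hypothesis applies to $G'$ and $\cM^t_{b_j}$. It shows that $\max_M\|G'M^{1/2}\|_\fr$ has $L_p$ norm at most $\sqrt{b_j(1+\Lambda_t(b))}$.

Now use Fact~\ref{fact:gauss}, independence, and $\Lambda_t(b)\ge p$. The maximum of \eqref{eq:rec} over $M\in\cM^t_{b_j}$ has $L_p$ norm $O(\sqrt{Nb_j\,p\,\Lambda_t(b)})$. By \eqref{eq:cs}, it remains to multiply by $4\sqrt{b/b_j}$ and take the maximum over $j$. The result is at most $C_1\sqrt{p\Lambda_t(b)}\sqrt{Nb}$, where the absolute constant $C_1$ does not depend on $C$. For $C\ge C_1^2$, we have $C_1\sqrt{p\Lambda_t(b)}\le\Lambda_{t+1}(b)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:good}]
The bound on the number of outliers is a Chernoff bound. Condition on the positions of the inliers, of which there are $N'\ge N/2\ge\kappa$. Write $y=g+h$ with $g\sim\cN(0,I)$. Applying \eqref{eq:width} with $\kappa$ rows, and keeping one row, gives $\E\|g\|_\cM^2\le2\kappa$. Consider the classes
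\[
\cF_1=\{y\mapsto a^\top M^{1/2}y/\sigma:\ M\in\cM,\ \|a\|_2\le1\},\qquad
\cF_2=\{y\mapsto y^\top My/\sigma^2:\ M\in\cM\}.
\]
We have $\Rad(\cF_1)\le(\E\|g\|_\cM+R)/(\sigma\sqrt{N'})\lesssim\sqrt{\kappa/N}$.

For $\cF_2$, expand $y^\top My=g^\top Mg+2h^\top Mg+h^\top Mh$. By \eqref{eq:width} and Fact~\ref{fact:rad}, the first term contributes $O(\sqrt{\kappa/N})$. The second contributes $O(R\sqrt{\kappa/N})$, because $|h^\top Mx|\le R\|x\|_\cM$ for all $x$. The third contributes $O(R^2/\sqrt N)$. So $\Rad(\cF_2)\lesssim\sqrt{\kappa/N}$. Each weight $w_M$ equals $e^{-f/200}$ for a nonnegative $f\in\cF_2$, so the class of weights obeys the same bound.

Every $f\in\cF_1\cup\cF_2$ has sub-exponential norm $O(1)$, since $\tr M\le1$ and $\|h\|_\cM\le\sigma$. Choose $\lambda=O(\log N)$, at least $1$, so that $\E(|f|-\lambda)_+\le1/N$ for all such $f$. Let $\bar f$ be $f$ clipped to $[-\lambda,\lambda]$. As $0\le w_M\le1$,
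\[
|(\widehat\E-\E)[w_Mf]|\le|(\widehat\E-\E)[w_M\bar f]|+|(\widehat\E-\E)(|f|-\lambda)_+|+2/N .
\]
By Fact~\ref{fact:rad} and the product rule after it, the supremum of the right side over $M$ and $f$ has expectation $O(\lambda\sqrt{\kappa/N})$. For our choice of $N$ this is at most $\eps/(100\tau)$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:round}]
Each new center is a convex combination of the old center and the samples. So $\|y_i\|_2\le2\rho$ in every round. The potential
\[
F(M)=Z_M-\frac1N\sum_iw_M(y_i)
\]
takes values in $[-1,1]$ and has gradient $\frac\beta2\Gamma(M)$. Its second derivative along $s\mapsto M+s(M'-M)$ is $O(\rho^4)$ in absolute value. Each step therefore raises $F$ by at least $\gamma\beta\eps/4$. Since $\beta\gtrsim1/d$, the loop stops after $\poly(nd/\eps)$ steps.

Let $M$ be the final matrix, and abbreviate $w=w_M$, $\Sigma=\Sigma_M$, $Z=Z_M$, $\Gamma=\Gamma(M)$. Let $\eps'\le2\eps$ be the fraction of outliers, and put
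\[
a=(1-\eps')Ze^{-h^\top(I-\Sigma)h/2},\qquad
o=\frac1N\sum_{\text{outliers}}w(y_i)y_i,\qquad
Q=\frac1N\sum_{\text{outliers}}w(y_i)y_iy_i^\top .
\]
Since $0\preceq I-\Sigma\preceq\beta M$ and $1-\beta/2\le Z\le1$,
\begin{equation}\label{eq:a}
0\le Z-a\le2\eps+\beta R^2/2,\qquad 0\le1-a\le2\eps+1/200 .
\end{equation}
By Fact~\ref{fact:tilt} and Claim~\ref{cl:good}, for every $M'\in\cM$,
\begin{equation}\label{eq:gamma}
\Big|\ip{\Gamma,M'}-\Big(\ip{Q,M'}-(Z-a)\ip{\Sigma,M'}+a\,h^\top\Sigma M'\Sigma h\Big)\Big|\le\eps\sigma^2 .
\end{equation}

First take $M'=M$. We have $ze^{-\beta z/2}\le1/\beta$ for $z\ge0$, so $\ip{Q,M}\le2\eps/\beta=200\eps\sigma^2$. Also $\Sigma M\Sigma\preceq M$. Therefore $\ip{\Gamma,M}\le201\eps\sigma^2+R^2$.

For a general $M'\in\cM$, the stopping rule gives $\ip{\Gamma,M'}\le\ip{\Gamma,M}+\eps$. With \eqref{eq:a}, \eqref{eq:gamma} and $\ip{\Sigma,M'}\le1$, this yields $\ip{Q,M'}\lesssim\eps+R^2$. By Cauchy--Schwarz, $o^\top M'o\le2\eps\ip{Q,M'}$. Thus
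\[
\|o\|_\cM\lesssim\eps+\sqrt\eps\,R .
\]
The new center minus $\mu$ equals $a\Sigma h-h+o$, up to an error of seminorm at most $\eps\sigma\le\eps(1+R)$. Finally,
\[
\|a\Sigma h-h\|_\cM\le(1-a)R+\|(I-\Sigma)h\|_2\le(1-a)R+\beta R,
\]
because $(I-\Sigma)^2\preceq\beta^2M^2\preceq\beta^2M$. The total is $(3/200+O(\sqrt\eps))R+O(\eps)$, which is at most $R/2+C_0\eps$.
\end{proof}

\section{Robust Mean Estimation for Arbitrary Structures}

\subsection{From Hereditary Rank to Subspaces}

\begin{lemma}[Covering Lemma]\label{lem:cover}
Let $S$ be a nonempty set of vectors of norm at most $2$, and let $D\ge2$ exceed $\hr_m(S)$. There are an integer $b=O(D\log^2D)$ and $O(md\sqrt D\log^2D)$ subspaces $W_j$, of dimensions $b_j\le b$, such that
\begin{equation}\label{eq:cover}
\max_j\,(b/b_j)^{1/4}\|\Pi_jx\|_2\ge1\qquad\text{for all }x\in S .
\end{equation}
If $D>\hrd_m(S)$, the $W_j$ can be taken to be coordinate subspaces.
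\end{lemma}

\begin{proof}
Put $s_0=\lceil\log_2(64D)\rceil$ and $\theta=1/(4s_0\sqrt D)$. For a nonzero subspace $W$, let $f_W(x)=\|\Pi_Wx\|_2^2/\sqrt{\dim W}$. We first show that, for every finite nonempty $X\subseteq S$, some $W$ of dimension at most $64D$ has $f_W\ge\theta$ on at least a $\theta/(4m)$ fraction of $X$.

The uniform distribution $\pi$ on $X$ is not $(m,D)$-spread. So some $\nu\le m\pi$ has $\|\E_\nu xx^\top\|_\fr>D^{-1/2}$. Let $Q$ be $\E_\nu xx^\top$ scaled to have Frobenius norm $1$. Then $\E_\nu x^\top Qx>D^{-1/2}$, and the $i$-th largest eigenvalue of $Q$ is at most $i^{-1/2}$.

For $0\le s<s_0$, let $V_s$ be spanned by the eigenvectors with indices in $[2^s,2^{s+1})$, omitting empty blocks. The remaining eigenvalues are at most $1/(8\sqrt D)$. Since $\|x\|_2\le2$,
\[
x^\top Qx\le\sum_{s<s_0}f_{V_s}(x)+\frac1{2\sqrt D}.
\]
Hence some $W=V_s$ has $\E_\nu f_W>2\theta$. As $f_W\le4$, we get $\nu(f_W\ge\theta)\ge\theta/4$, and so $\pi(f_W\ge\theta)\ge\theta/(4m)$.

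Now take a $(\sqrt\theta/2)$-net of $S$ inside $S$, of size at most $(1+8/\sqrt\theta)^d$. Apply the statement above repeatedly to the net points that are not yet covered. After $O((m/\theta)\,d\log(1/\theta))$ steps, none remain. Each $\sqrt{f_W}$ is $1$-Lipschitz, so every $x\in S$ has $\sqrt{f_{W_j}(x)}\ge\sqrt\theta/2$ for some $j$. This gives \eqref{eq:cover} with $b=\lceil16/\theta^2\rceil\ge64D$.

In the diagonal case, let $Q$ be the normalized diagonal part of $\E_\nu xx^\top$, and use the coordinate vectors as its eigenvectors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

If $T_\delta$ is empty, every point of $K$ has norm below $\delta$, and we output $0$. Otherwise let $S$ be the $\alpha$-neighborhood of $T_\delta$. Its points have norm at least $1/2$, so $\hr_m(S)\le16d$. Lemma~\ref{lem:cover} thus gives a list of $\poly(md)$ subspaces.

The left side of \eqref{eq:cover} is the support function of the compact convex set
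\[
\mathcal A=\Big\{\sum_ju_j:\ u_j\in W_j,\ \sum_j(b_j/b)^{1/4}\|u_j\|_2\le1\Big\}.
\]
For $v\in T_\delta$, the minimax theorem gives
\[
\max_{u\in\mathcal A}\big(\ip{u,v}-\alpha\|u\|_2\big)=\min_{\|y\|_2\le\alpha}\ \max_{u\in\mathcal A}\ip{u,v+y}\ge1 .
\]
Divide a maximizer $u$ by $\max\{1,\|u\|_2\}$. We conclude that
\begin{equation}\label{eq:witness}
\text{for every $v\in T_\delta$ there is $u\in\cU_b$ with }\ip{u,v}\ge\alpha .
\end{equation}

Run Algorithm~\ref{alg:main} to get $\bar\mu$. Let $\widehat\mu\in K$ minimize $\|\widehat\mu-\bar\mu\|_\cM$ up to additive error $\eps$. This is a convex program. As $\mu\in K$, Theorem~\ref{thm:list} gives $\|\widehat\mu-\mu\|_\cM=O(\eps)$.

Suppose that $\|\widehat\mu-\mu\|_2>2\delta$. Since $(\widehat\mu-\mu)/2\in K$, the direction of $\widehat\mu-\mu$ lies in $T_\delta$. By \eqref{eq:witness} and Claim~\ref{cl:complete}, $\|\widehat\mu-\mu\|_\cM>2\alpha\delta\ge2\eps/c$. For small $c$ this is a contradiction. \qed

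\subsection{Proof of Theorem~\ref{thm:supports}}

Apply the diagonal case of Lemma~\ref{lem:cover} to $T_\cS$. We claim that $T_\cS\subseteq\cU_{16b}$.

Start from $x_0=v\in T_\cS$, and write $r_i=\|x_i\|_2$. As long as $x_{i-1}\ne0$, use \eqref{eq:cover} to choose $j$ with $\|\Pi_jx_{i-1}\|_2\ge(b_j/b)^{1/4}r_{i-1}$. Put $x_i=x_{i-1}-\Pi_jx_{i-1}$. Because $W_j$ is a coordinate subspace, the support strictly shrinks. So each nonzero $x_i$ is again a multiple of a vector in $T_\cS$, and the process ends. The piece removed at step $i$ satisfies
\[
(b_j/b)^{1/4}\|\Pi_jx_{i-1}\|_2\le\frac{\|\Pi_jx_{i-1}\|_2^2}{r_{i-1}}=\frac{r_{i-1}^2-r_i^2}{r_{i-1}}\le2(r_{i-1}-r_i).
\]
These bounds sum to $2$, which proves the claim. Theorem~\ref{thm:list}, applied with $16b$, now gives the first assertion.

The restriction $\tilde\mu$ in the second assertion is a nearest point to $\widehat\mu$ among vectors supported in a member of $\cS$. Hence
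\[
\|\tilde\mu-\mu\|_2^2\le2\ip{\tilde\mu-\mu,\widehat\mu-\mu}\le2\sqrt2\,\|\tilde\mu-\mu\|_2\max_{S\in\cS}\|(\widehat\mu-\mu)_S\|_2 ,
\]
because $\tilde\mu-\mu$ is supported in the union of two members. \qed

\section{Lower Bounds}\label{sec:lower}

Let $\delta=L\eps$. Let $a$ equal $\delta$ with probability $1-\eps/2$, and $-(2-\eps)L$ otherwise. Then
\begin{equation}\label{eq:twopoint}
\E a=0,\qquad\E a^2\le2\eps L^2,\qquad|a|\le2L .
\end{equation}
Let $P_x$ be the law of $ax+g$, where $g\sim\cN(0,I)$ is independent of $a$. It is an $\eps$-corrupted version of $\cN(\delta x,I)$.

\subsection{Statistical Queries}

A query is a function $\phi:\R^d\to[0,1]$. If its mean under the input distribution is $p$, then $\mathrm{VSTAT}(n)$ may return any value within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$ \cite{FGRVX17}.

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $\pi$ be $(m,D)$-spread on the $\alpha$-neighborhood of $T_\delta$. For each $x$ in its support, fix $v\in T_\delta$ with $\|x-v\|_2\le\alpha$.

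\emph{Step 1: $P_x$ is close to a valid instance.}
Let $f_v$ and $f_x$ be the densities of $\cN(\delta v,I)$ and $\cN(\delta x,I)$. Identify $P_x$ with its density, and put
\[
\zeta=\int\big((1-\eps)f_v-P_x\big)_+,\qquad
P'_x=(1-\eps)f_v+\eps\,\frac{(P_x-(1-\eps)f_v)_+}{\eps+\zeta}.
\]
Then $P'_x$ is an $\eps$-corrupted version of $\cN(\delta v,I)$, at total variation distance $\zeta$ from $P_x$. Since $P_x\ge(1-\eps/2)f_x$, the number $\zeta$ is at most the probability, under $f_v$, that $\ln(f_x/f_v)<-\eps/2$. This logarithm has law $\cN(-s^2/2,s^2)$ for some $s\le\alpha\delta\le\eps/(6\sqrt{\ln(2n)})$. So $\zeta\le e^{-\eps^2/(32s^2)}\le1/(2n)$.

\emph{Step 2: correlations are small on average.}
Let $P_0$ be the density of $\cN(0,I)$, and write $\omega=\ip{x,x'}$. With $a'$ an independent copy of $a$, \eqref{eq:twopoint} gives
\[
\chi(x,x'):=\E_{P_0}\Big[\Big(\frac{P_x}{P_0}-1\Big)\Big(\frac{P_{x'}}{P_0}-1\Big)\Big]=\E e^{aa'\omega}-1\le2\eps^2L^4\omega^2e^{4L^2|\omega|}.
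\]
For fixed $x'$, the event $\omega^2>\|x'\|_2^2/\sqrt D$ has $\pi$-probability below $1/m$. Otherwise, conditioning on it would violate the spread condition. Outside this event, $4L^2|\omega|\le6L^2D^{-1/4}\le1$. In all cases $|\omega|\le9/4$.

Let $\nu\le\sqrt m\,\pi$ be a distribution. Since $\E_{\nu\otimes\nu}\omega^2=\|\E_\nu xx^\top\|_\fr^2\le1/D$,
\begin{equation}\label{eq:corr}
\E_{\nu\otimes\nu}\chi\le2\eps^2L^4\Big(\frac eD+\frac{6e^{9L^2}}{\sqrt m}\Big)\le\frac{18\eps^2L^4}D<\frac1{8n}.
\end{equation}

\emph{Step 3: each query rules out few instances.}
Let $p_0,p_x,p'_x$ be the means of a query $\phi$ under $P_0,P_x,P'_x$. Suppose that $p_0$ is not a valid answer for $P'_x$. Then $\Delta=|p'_x-p_0|$ exceeds $1/n$, and
\[
p_0(1-p_0)\le p'_x(1-p'_x)+\Delta\le2n\Delta^2 .
\]
By Step 1, $|p_x-p_0|\ge\Delta/2>0$. In particular $\operatorname{Var}_{P_0}\phi>0$, and
\[
(p_x-p_0)^2\ge\frac{p_0(1-p_0)}{8n}\ge\frac{\operatorname{Var}_{P_0}\phi}{8n}.
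\]
Suppose that the set of such $x$ with a given sign of $p_x-p_0$ has $\pi$-probability at least $1/\sqrt m$. Let $\nu$ be $\pi$ conditioned on this set. By Cauchy--Schwarz,
\[
\big(\E_\nu[p_x-p_0]\big)^2\le\operatorname{Var}_{P_0}\phi\cdot\E_{\nu\otimes\nu}\chi ,
\]
which contradicts \eqref{eq:corr}. So $p_0$ is a valid answer for all but a $2/\sqrt m$ fraction of $x$.

Now answer every query with its mean under $P_0$. These answers are valid for $\mu=0$ and $B=\cN(0,I)$. So with probability at least $2/3$ the output has norm below $\delta/2$. If there are at most $\sqrt m/20$ queries, then for every choice of the algorithm's coins, all answers are also valid for $P'_x$ with probability at least $0.9$ over $x\sim\pi$. The mean to be estimated for $P'_x$ has norm $\delta$. Hence, for some $x$ and some valid oracle, the algorithm fails with probability at least $0.6$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
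Take $m=\max\{400q^2,(16d)^2e^{18L^2}\}$ and $\alpha=1/(6L\sqrt{\ln(2n)})$. Theorem~\ref{thm:sq} forces
\[
\hr_m(K,L\eps,\alpha)\le\max\{200L^4\eps^2n,\ (6L^2)^4\}=O(\eps^2n).
\]
The set $T_\delta$ shrinks as $\delta$ grows. So the same bound holds at $\delta=\eps/(c\alpha)\ge L\eps$, where we apply Theorem~\ref{thm:convex} with $2^{-t}\le\eta$.
\end{proof}

\subsection{Low-Degree Polynomials}

\begin{fact}[{\cite[Theorem 2.6]{KWB19}}]\label{fact:ld}
Let $\mathbb Q$ be a standard Gaussian law, and let $\mathbb P$ be the law of $X$ plus independent standard Gaussian noise, where $X$ is a bounded random vector. Let $X'$ be an independent copy of $X$. Every polynomial $f$ of degree at most $r$ satisfies
\[
(\E_{\mathbb P}f-\E_{\mathbb Q}f)^2\le\operatorname{Var}_{\mathbb Q}f\cdot\sum_{j=1}^r\frac{\E\ip{X,X'}^j}{j!}.
\]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
Draw $x$ from a distribution $\pi$ that is $(m,D)$-spread, in the diagonal sense in case (i). In case (i), put $y_i=|x_i|$. In case (ii), fix $v\in T_\delta$ within distance $1/2$ of $x$, and put $y_i=\min\{|x_i|,|v_i|\}$. In both cases $1/2\le\|y\|_2\le1$.

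Let $\xi$ be $y$ with independent uniform signs. Then $\delta\xi\in K$; in case (ii) this holds because $\xi$ is a convex combination of sign changes of $v$. The hard instance is $P_\xi$, with $\mu=\delta\xi$.

Let $z=(y_1^2,\dots,y_d^2)$. For $I\in[d]^j$, write $z_I$ for the product of the corresponding entries, so that $0\le z_I\le1$. With primes denoting independent copies, put
\[
A_j=\E\ip{z,z'}^j=\sum_{I\in[d]^j}(\E z_I)^2,\qquad\text{so that}\qquad A_{j+1}=\sum_{I\in[d]^j}\|\E[z_I\,z]\|_2^2 .
\]
If $\E z_I\ge1/m$, then $\nu=z_I\pi/\E z_I$ satisfies $\nu\le m\pi$. As $0\le z_i\le x_i^2$, the term for $I$ is at most $(\E z_I)^2/D$. Otherwise, the term is at most $(\E z_I)^2\le\E z_I/m$. Since $\sum_I\E z_I\le1$, we get $A_{j+1}\le A_j/D+1/m$. For $j\le\ell$ this gives
\[
A_j\le D^{-j}+2/m\le3D^{-j}.
\]
By Khintchine's inequality, $\E\ip{\xi,\xi'}^{2j}\le(2j)^jA_j\le3(2j/D)^j$. The odd moments vanish.

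Apply Fact~\ref{fact:ld} to $X=(a_1\xi,\dots,a_n\xi)$, where the $a_i$ are independent copies of $a$. Then $\ip{X,X'}=\ip{\xi,\xi'}\sum_ia_ia_i'$. By \eqref{eq:twopoint} and Bernstein's inequality,
\[
\E\Big(\sum_ia_ia'_i\Big)^{2j}\le\big(CL^4j(\eps^2n+j)\big)^j .
\]
Using $(2j)!\ge(2j/e)^{2j}$, the sum in Fact~\ref{fact:ld} with $r=2\ell$ is at most
\[
3\sum_{j=1}^\ell\Big(\frac{C'L^4(\eps^2n+\ell)}D\Big)^j\le0.01 .\qedhere
\]
\end{proof}

\section{Discussion}

We have shown that one geometric quantity controls both efficient algorithms and the standard lower bounds for robust structured mean estimation. The $k^2$ barrier for sparse means is one value of this quantity.

Several questions remain. We do not know whether the factor $D^\eta$ can be removed in polynomial time when the subspaces have many different dimensions. For bodies without sign symmetry, we prove no low-degree bound, and our SQ bound leaves a factor $\sqrt{\log n}$ in the error. It would be useful to know for which succinctly described structures the list of subspaces can be found efficiently. Finally, we have treated only mean estimation with known covariance. The analogous characterizations for unknown covariance, PCA and regression are natural next steps.

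\begin{thebibliography}{DKKLMS18}\small

\bibitem[BB20]{BB20} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.

\bibitem[BCDH10]{BCDH10} R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde. Model-based compressive sensing. \emph{IEEE Trans. Inform. Theory}, 2010.

\bibitem[BDLS17]{BDLS17} S. Balakrishnan, S. Du, J. Li, and A. Singh. Computationally efficient robust sparse estimation in high dimensions. COLT, 2017.

\bibitem[BN01]{BN01} A. Ben-Tal and A. Nemirovski. \emph{Lectures on Modern Convex Optimization}. SIAM, 2001.

\bibitem[DKKLMS16]{DKKLMS16} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.

\bibitem[DKKLMS18]{DKKLMS18} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robustly learning a Gaussian: Getting optimal error, efficiently. SODA, 2018.

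\bibitem[DKKPP24]{DKKPP24} I. Diakonikolas, D. Kane, S. Karmalkar, A. Pensia, and T. Pittas. Robust sparse estimation for Gaussians with optimal error under Huber contamination. arXiv:2403.10416, 2024.

\bibitem[DKPP23]{DKPP23} I. Diakonikolas, D. Kane, A. Pensia, and T. Pittas. Near-optimal algorithms for Gaussians with Huber contamination: Mean estimation and linear regression. arXiv:2312.01547, 2023.

\bibitem[DKS17]{DKS17} I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

\bibitem[Fel17]{Fel17} V. Feldman. A general characterization of the statistical query complexity. COLT, 2017.

\bibitem[FGRVX17]{FGRVX17} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 2017.

\bibitem[Hub64]{Hub64} P. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 1964.

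\bibitem[IP26]{IP26} G. Iakovidis and A. Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701, 2026.

\bibitem[JOV09]{JOV09} L. Jacob, G. Obozinski, and J.-P. Vert. Group lasso with overlap and graph lasso. ICML, 2009.

\bibitem[KWB19]{KWB19} D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

\bibitem[LRV16]{LRV16} K. Lai, A. Rao, and S. Vempala. Agnostic estimation of mean and covariance. FOCS, 2016.

\bibitem[LT91]{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Mao26]{Mao26} S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.

\bibitem[Ney25]{Ney25} M. Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. Preprint, 2025.

\bibitem[PN24]{PN24} A. Prasadan and M. Neykov. Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. \emph{Ann. Statist.}; preprint, 2024.

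\bibitem[PPN26]{PPN26} T. Peng, A. Prasadan, and M. Neykov. Robust mean estimation under star-shaped constraints with heavy-tailed noise. arXiv:2604.05063, 2026.

\bibitem[Sz\"o09]{Szo09} B. Sz\"or\'enyi. Characterizing statistical query learning: Simplified notions and proofs. ALT, 2009.

\bibitem[Ver12]{Ver12} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.

\end{thebibliography}

\appendix

\section{Hereditary Rank of the Examples}\label{app:examples}

Assume that $m\ge d$. For lower bounds we use H\"older's inequality. If $\nu\le m\pi$ and $j=\lceil\ln m\rceil$, then
\begin{equation}\label{eq:holder}
\Big\|\E_\nu xx^\top\Big\|_\fr^2=\E_{\nu\otimes\nu}\ip{x,x'}^2\le e^2\Big(\E_{\pi\otimes\pi}\ip{x,x'}^{2j}\Big)^{1/j}.
\end{equation}

\paragraph{Group sparsity.}
Partition the coordinates into at least $s^2$ groups of size $b$. Ordinary sparsity is the case $b=1$. Let $T$ be the set of unit vectors with at most $s$ nonzero groups, or the larger set of unit vectors whose group norms sum to at most $\sqrt s$.

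If $x$ is within distance $1/2$ of some $v\in T$, then $\ip{x,v}\ge1/2$. So some group of $x$ has norm at least $1/(2\sqrt s)$. Under any prior, one group plays this role with probability at least $1/d$. After conditioning on that event, the $b$ diagonal entries of the second moment in this group sum to at least $1/(4s)$. Hence both ranks are at most $16s^2b$, for $T$ and for its $1/2$-neighborhood.

For the lower bound, arrange $s^2$ groups in $s$ classes of equal size. Pick one group from each class at random, and fill the chosen groups with independent entries $\pm1/\sqrt{sb}$. Two independent draws share a binomial number $X$ of groups, with mean $1$. By Khintchine's inequality,
\[
\E\ip{x,x'}^{2j}\le(2j)^j\,\frac{\E X^j}{(s^2b)^j}\le\Big(\frac{Cj^2}{s^2b}\Big)^j .
\]
By \eqref{eq:holder}, $\hr_m(T)\gtrsim s^2b/\log^2m$.

\paragraph{Low rank.}
The upper bound $16pq$ is the general bound $16d$. For the lower bound, let $x=uv^\top$, where $u$ and $v$ are independent and uniform in $\{\pm p^{-1/2}\}^p$ and $\{\pm q^{-1/2}\}^q$. Then $\E\ip{x,x'}^{2j}\le(4j^2/(pq))^j$. By \eqref{eq:holder}, the rank is at least a constant times $pq/\log^2m$. This applies to every set that contains the rank-one matrices of norm one, including $T_\delta$ for a nuclear norm ball of radius at least $\delta$.

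\end{document}
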